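# Probability clocks and the complexity of learning observable operator models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) can be estimated by counting and linear algebra, once suitable events to count have been chosen. This article asks what learning costs when only the dimension $m$ is known and the distribution of the first $T$ symbols is to be approximated in total variation. From probability clocks we build stationary binary OOMs which are far from fair coin tossing, yet hard to tell from it. They force every statistical query learner to pay $T^{\Omega(m)}$, up to a factor depending on $m$. The same bound holds for the running time of every learner, provided that learning $k$-sparse noisy parities of $q$ variables takes time $q^{\Omega(k)}$. Conversely, every $m$-dimensional OOM over $n$ symbols can be learned from independent paths, to accuracy $\varepsilon$, in time $(mnT/\varepsilon)^{O(m)}$. The output is a valid probability distribution, though not an $m$-dimensional OOM. The optimal exponent is therefore $\Theta(m)$, unconditionally for statistical queries and under the parity assumption for all algorithms.

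## 1 Introduction

Observable operator models (Jaeger, 2000) describe a stochastic process by one matrix per symbol. They offer two attractions over hidden Markov models (HMMs). First, they describe more processes. The standard example is the *probability clock*, which rotates its state by a fixed angle (Heller, 1965; Jaeger, 2000). Second, they can be estimated in time $O(N+nm^3)$, where $N$ is the amount of data, $n$ the number of symbols and $m$ the dimension.

This time bound presupposes that characteristic and indicative events have been selected, and it does not say how large $N$ must be. Jaeger left open how well the selection can be mastered. The guarantees later proved for spectral learning depend on a smallest singular value (Hsu, Kakade, & Zhang, 2012), which is not controlled by $m$. Is there a method which learns *every* OOM of small dimension efficiently? Specifically, can the distribution of the first $T$ symbols of a binary process be learned in time $f(m)T^{C}$, for some function $f$ and an absolute constant $C$?

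The known lower bounds do not answer this question. Kearns et al. (1994) and Mossel and Roch (2006) encode a noisy parity on $d$ bits in an HMM with $O(d)$ states. This cannot yield more than $2^{O(m)}$. The bounds of Sharan, Kakade, Liang, and Valiant (2018) and of Han, Jiang, and Wu (2024) likewise need the number of states or the alphabet to grow. On the positive side, Han et al. attain the optimal prediction risk for arbitrary stationary HMMs in time $N^{O(m^2+mn)}$. Polynomial time is possible if the learner may request continuations of histories of its own choice (Liu & Moitra, 2025).

This article shows that the first attraction of OOMs limits the second. The lower bounds below hold for stationary ergodic processes with two symbols, at accuracy $1/10$.

- Every learner which uses its data only through averages over windows of length $T$ has cost at least $c_mT^{\Omega(m)}$. This is unconditional, and it covers every adaptive selection of events based on such averages (proposition 5).
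- Any learner with running time $f(m)T^C$ would learn $k$-sparse noisy parities of $q$ variables in time $f'(k)q^{C'}$. If that problem needs time $q^{\Omega(k)}$, OOMs need time $T^{\Omega(m)}$ (proposition 6).
- If ordinary noisy parity in dimension $d$ has hardness $2^{\Omega(d/\log d)}$, polynomial time is impossible as soon as $m/\log\log T\to\infty$ (proposition 6). The earlier parity encodings need $m$ larger than $\log T$.
- Time $(mnT/\varepsilon)^{O(m)}$ suffices to learn any OOM from independent paths, with no assumption on singular values or mixing (proposition 8).

The lower bounds come from driving a probability clock with the observed symbols. Such a clock responds to one frequency in the sequence, and polynomially many frequencies act almost independently. A bounded number of dimensions can thus hold a secret of order $\log T$ bits.

The article treats (2) the learning task, (3) driven clocks, (4) the processes built from them, (5) how their paths are generated from parity examples, (6) the lower bounds, and (7) the learning algorithm. Section 8 concludes. The longer proofs are in the appendices.

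## 2 OOMs and the learning task

Let $\mathcal O$ be an alphabet of $n\ge2$ symbols, and let $P[u]$ be the probability that a process begins with the word $u$. An $m$-dimensional OOM of the process is a triple $(\mathbb R^m,(\tau_a)_{a\in\mathcal O},w_0)$ such that $\mathbf 1\sum_a\tau_a=\mathbf 1$ and

$$P[u]=\mathbf 1\tau_uw_0,\qquad \tau_{a_1\dots a_t}:=\tau_{a_t}\cdots\tau_{a_1}.$$

The *dimension* of a process is the rank of the infinite matrix $(P[uv])_{u,v}$. A process of dimension $m$ has an $m$-dimensional OOM (Jaeger, 2000, proposition 4). In this minimal OOM, the vectors $\tau_uw_0$ span $\mathbb R^m$ and the functionals $\mathbf 1\tau_v$ separate points.

We write $d_T(P,Q)=\frac12\sum_{|u|=T}|P[u]-Q[u]|$. The symbol $U$ denotes fair coin tossing on $\{-1,1\}$, and $C$ denotes absolute constants which may change from line to line.

**Definition 1** *A* learner *for a class of processes, with horizon $T$ and accuracy $\varepsilon$, reads independent paths of an unknown member $P$, each for as long as it wishes. With probability at least $9/10$ it returns a program computing the probabilities of a distribution $Q$ with $d_T(P,Q)\le\varepsilon$. Its running time includes reading the data and one evaluation of $Q$.*

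*A* counting learner *has the same goal but reads no paths. It adaptively names at most $R$ functions $\psi:\mathcal O^T\to[-1,1]$ and receives each $E_P\psi$ with an arbitrary error of at most $\nu$. Its* cost *is $R/\nu^2$.*

A learner may use a single long path, and its output need not be an OOM. Counting learners are the statistical query algorithms of Kearns (1998). They include Jaeger's algorithm and its spectral variants, for windows of length at most $T$.

In the reductions we count arithmetic operations on reals. All numbers involved are explicit, and computing them with polynomially many bits changes the probabilities negligibly.

## 3 A driven probability clock

Fix an integer $q\ge2$ and put

$$\eta=\frac1{16q^3},\qquad p=\eta^2,\qquad \varphi_j=\frac{2\pi j}{4q}\quad(j=1,\dots,q).$$

Clock $j$ has a state $(z,\xi)\in\mathbb R\times\mathbb C$. It starts from $(z_0,\xi_0)=(1,0)$ and reads signs $a_1,\dots,a_g\in\{-1,1\}$ according to

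$$z_t=z_{t-1}-\eta a_t\operatorname{Re}\xi_{t-1},\qquad \xi_t=e^{i\varphi_j}(\xi_{t-1}+\eta a_tz_{t-1}).\tag{1}$$

Each sign tilts the state slightly, after which the state is rotated by $\varphi_j$ about the $z$-axis. This is the mechanism of magnetic resonance. The *reading* of the clock on $u=a_1\dots a_g$ is

$$F_j(u)=\tfrac14(1-p)^g(1-z_g).\tag{2}$$

**Proposition 1** *The readings have the following properties.*

1. *$|F_j|\le1/2$.*
2. *On words of length $g$, $F_j$ is a multilinear polynomial of the form*
$$\tfrac p4(1-p)^g\sum_{t<t'}a_ta_{t'}\cos(\varphi_j(t'-t))+\text{terms of degree at least }4.$$
*In particular, its mean under $U$ is zero.*
3. *$F_j(uv)$ is a sum of four products of a function of $u$ and a function of $v$.*

Proof. By (1), one step multiplies $z^2+|\xi|^2$ by at most $1+p$. Hence

$$(1-p)^g|z_t|\le1,\qquad(1-p)^g|\xi_t|\le1\qquad(0\le t\le g),\tag{3}$$

which gives *1*. By induction, $z_t$ is multilinear with even degrees and constant term $1$, and $\xi_t$ is multilinear with odd degrees. The linear part of $\xi_{t'-1}$ is $\eta\sum_{t<t'}a_te^{i\varphi_j(t'-t)}$, which gives *2*. Part *3* holds because (1) is linear on a real space of dimension three. ∎

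The central fact is that all $q$ clocks can be steered at once. For $x\in\{-1,1\}^q$ consider the Riesz product

$$Z(x,u)=\prod_{j=1}^q(1+x_jF_j(u)).$$

It favours words on which each reading $F_j$ has the sign $x_j$. For uniform $x$ and every word $u$,

$$E_xZ(x,u)=1,\qquad E_x[x_jZ(x,u)]=F_j(u).\tag{4}$$

The obvious bound on $Z$ is exponential in $q$. Nevertheless one can sample exactly with this weight, at little cost.

**Proposition 2** *Put $\omega(g)=\exp(1+pg/4)$. There is a randomized procedure which, given $g$ and $x$, uses $O(gq)$ operations, returns each $u\in\{-1,1\}^g$ with probability*
$$2^{-g}Z(x,u)/\omega(g),$$
*and otherwise reports failure.*

The proof is given in appendix A. The procedure is sequential importance sampling followed by rejection. The importance weights stay bounded because interactions between different frequencies cancel over each period.

## 4 From clocks to processes

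Fix $k\ge2$, a bias $0<\beta\le1$, and a *key* $s=(s_1,\dots,s_k)\in\{1,\dots,q\}^k$.

Let $(\sigma_t)_{t\in\mathbb Z}$ be the stationary Markov chain on the *stages* $1,\dots,k$ which advances cyclically with probability $p$ after each time step, and otherwise stays. We call this chain the *timing*. A *segment* is a maximal interval of constant stage. A *cycle* consists of $k$ consecutive segments with stages $1,\dots,k$.

**Definition 2** *The process $P_s$ has values in $\{-1,1\}$. Given the timing, the signs in different cycles are independent. The words $u_1,\dots,u_k$ in the segments of one cycle have the density*
$$1+\beta\prod_{l=1}^kF_{s_l}(u_l)\tag{5}$$
*with respect to fair coin tossing. The timing is not observed.*

By proposition 1, expression (5) is a probability density bounded by $2$.

**Proposition 3** *There is an absolute constant $C_0$ such that, for every key $s$:*

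1. *$P_s$ is stationary and ergodic, and its dimension is at most $5k$.*
2. *$d_T(P_s,U)\ge9/10$ whenever $T\ge C_0^k\beta^{-2}q^6$.*

The proof is in appendix B. The point of part *2* is that the exponent of $q$ does not depend on $k$, although there are $q^k$ keys.

## 5 From parities to sample paths

Let $D_s$ be the distribution on arrays $x\in\{-1,1\}^{k\times q}$ which has the density

$$1+\beta\chi_s(x),\qquad\chi_s(x)=\prod_{l=1}^kx_{l,s_l},$$

with respect to the uniform distribution. Thus one parity, with one entry in each row, has bias $\beta$.

**Proposition 4** *There is a procedure, not depending on $s$, which turns independent arrays into sample paths. Arrays from $D_s$ give exactly the process $P_s$, and uniform arrays give exactly $U$. In both cases the expected work per requested symbol is at most $C^kq^7$.*

Proof. Generate the cycles as they are needed, beginning with the one that contains time $1$. First draw the segment lengths $g_1,\dots,g_k$. Then take a fresh array, and apply proposition 2 to each row $x_l$ with length $g_l$. If any row fails, discard the array and repeat with the same lengths.

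For an array from $D_s$, one trial returns $u_1,\dots,u_k$ with probability

$$\prod_l\frac{2^{-g_l}}{\omega(g_l)}\;E_x\Big[(1+\beta\chi_s(x))\prod_lZ(x_l,u_l)\Big]=\prod_l\frac{2^{-g_l}}{\omega(g_l)}\;\Big(1+\beta\prod_lF_{s_l}(u_l)\Big).$$

Here $E_x$ refers to uniform arrays, and we used (4). A trial therefore succeeds with probability $1/\prod_l\omega(g_l)$, and its result then has density (5). Uniform arrays correspond to $\beta=0$.

A geometric variable $g$ with mean $1/p$ satisfies

$$Ee^{pg/2}=\frac{pe^{p/2}}{1-(1-p)e^{p/2}}\le3.\tag{6}$$

The length $G=\sum_lg_l$ of a cycle is bounded by a sum of $k+1$ independent variables of this kind. The extra variable is needed only for the segment containing time $1$. A trial costs $O(qG)$, and $G\le(4/p)e^{pG/4}$. By (6), the expected work per cycle is at most $C^kq/p\le C^kq^7$. Each requested symbol opens at most one new cycle. ∎

Because the simulation is exact, no error accumulates, however much data a learner requests.

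## 6 Lower bounds for learning

We begin with the unconditional result.

**Proposition 5** *For every $m\ge10$ there is $c_m>0$ such that the following holds for all sufficiently large $T$. Every counting learner for the stationary ergodic binary processes of dimension at most $m$, with horizon $T$ and accuracy $1/10$, has cost at least*
$$c_m\,T^{\lfloor m/5\rfloor/6}.$$

The proof, in appendix C, transports the Fourier argument for parities (Blum et al., 1994) through proposition 2.

For arbitrary learners we use two standard problems.

In *sparse noisy parity*, one receives independent examples $(x,y)$. Here $x\in\{-1,1\}^q$ is uniform, $y=e\prod_{j\in J}x_j$, and $e$ is an independent sign with mean $\beta$. The task is to find $J$, given $|J|$. The exponent of $q$ in the known algorithms is linear in $|J|$ (see Valiant, 2015). The problem of learning juntas reduces to this one (Feldman, Gopalan, Khot, & Ponnuswami, 2009).

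In *ordinary noisy parity* of dimension $d$, one receives examples $(b,e(-1)^{\langle b,c\rangle})$. The secret $c\in\mathbb F_2^d$ is drawn uniformly once, each $b$ is uniform, and each $e$ is an independent sign with mean $1/2$. The task is to distinguish these examples from uniform ones. It can be solved in time $2^{O(d/\log d)}$ (Blum, Kalai, & Wasserman, 2003).

**Proposition 6** *Let $k,q\ge2$, $0<\beta\le1$ and $T\ge C_0^k\beta^{-2}q^6$. Suppose that the stationary ergodic binary processes of dimension at most $5k$ have a learner with horizon $T$, accuracy $1/10$ and running time $S\ge T$.*

1. *Sparse noisy parity with $q$ variables, $|J|=k-1$ and bias $\beta$ can be solved, with probability at least $2/3$, in time $C^k\beta^{-2}q^CS$.*
2. *If $\beta=32^{1-k}$ and $d:=\lfloor k\log_2q\rfloor-4\ge1$, then ordinary noisy parity of dimension $d$ has a distinguisher with time $C^kq^CS$ and advantage at least $1/(4kq)$.*

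The proof is in appendix D.

By part *1*, a learner with time $f(m)T^C$ would solve sparse noisy parity in time $f'(k)(q/\beta)^{C'}$. If that problem needs time $q^{\Omega(k)}$ at constant bias, then learning OOMs needs time $T^{\Omega(m)}$.

For part *2*, let $10\le m\le c\log T$ with a small absolute constant $c$. Take $k=\lfloor m/5\rfloor$ and $q=\lfloor T^{1/7}\rfloor$. The condition on $T$ then holds, and $d=\Theta(m\log T)$. Assume that the ratio of time to advantage for ordinary noisy parity must be $2^{\Omega(d/\log d)}$. It follows that

$$S\ge T^{\Omega(m/\log\log T)-O(1)}.$$

The obstacle is computational. The family $(P_s)$ has $q^k$ members, so $O(k\log q)$ paths of length $T$ suffice to learn it by exhaustive comparison (Devroye & Lugosi, 2001).

## 7 Learning with an exponent linear in the dimension

We now show that the order of the exponent is right. Let $P$ be any process of dimension at most $m$, and let $0<\varepsilon<1$. Put

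$$L=\lceil6m^2nT/\varepsilon\rceil,\qquad r=8m+4,\qquad\nu=L^{-r},\qquad A=L^{4m+1}.$$

No events are selected. All words $u,v$ of length at most $r$ index the matrices

$$V(v,u)=P[uv],\qquad W_a(v,u)=P[uav].$$

**Step 1** Estimate the probabilities of all words of length at most $2r+1$ by counting. This gives matrices $\tilde V,\tilde W_a$.

These matrices determine the model $Q$. Its conditional probabilities are computed on demand. Let $u=a_1\dots a_t$ with $t<T$, and assume that $Q$ is already defined on its prefixes $u_i=a_1\dots a_i$, $0\le i\le t$.

**Step 2** Let $c_0$ be the unit vector of the empty word. With a fixed deterministic polynomial-time solver for linear programs, look for vectors $c_1,\dots,c_t$ such that

$$\|c_i\|_1\le A\,Q[u_i],\qquad\|\tilde Vc_i-\tilde W_{a_i}c_{i-1}\|_\infty\le4\nu A\,Q[u_{i-1}].\tag{7}$$

**Step 3** Take $Q[a\,|\,u]$ proportional to the positive part of $(\tilde Vc_t)(a)$. Take the uniform distribution if (7) is infeasible or all positive parts vanish. Round to a probability vector whose entries are multiples of $L^{-2}$, changing each entry by at most $L^{-2}$.

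The rounding keeps the numbers short. Negative probabilities cannot occur. Convex programs that keep such coefficient vectors bounded were used for learning from queries by Liu and Moitra (2025) and by Golowich, Liu, and Shetty (2025). Here their effect is that errors are propagated by the true operators, so that no estimated operator has to be stable. The growth of the errors is limited by the following fact.

**Proposition 7** *Let $\|\cdot\|_*$ and $|\cdot|$ be norms on $\mathbb R^m$, and let $K\ge1$. Suppose that, for all $x$,*
$$\sum_a\|\tau_ax\|_*\le\|x\|_*,\qquad\sum_a|\tau_ax|\le K|x|.$$
*Then the operator norms belonging to $|\cdot|$ satisfy*
$$\sum_{|u|=t}|\tau_u|\le(6m^2KT)^{2m}\qquad(0\le t\le T).$$

No relation between the two norms is assumed. This is what removes singular values from the analysis. The proof, in appendix E, uses a rescaling idea of Bochi (2003).

**Proposition 8** *If all estimates in step 1 have error at most $\nu$, then $d_T(P,Q)\le\varepsilon$. Consequently, the processes of dimension at most $m$ have a learner with running time $(mnT/\varepsilon)^{O(m)}$, which reads only the first $16m+9$ symbols of each independent path. For $T\ge16m+9$ they also have a counting learner of cost at most $n^{16m+10}L^{16m+8}$.*

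The proof is in appendix F.

## 8 Conclusion

For binary OOMs of fixed dimension $m$, the cost of learning to horizon $T$ is polynomial, with an exponent of order $m$. This is unconditional for counting learners. For arbitrary algorithms, the lower bound rests on the hardness of sparse noisy parity. Under that assumption, no rule for selecting characteristic and indicative events can make the whole learning procedure run in time $f(m)T^C$.

Several questions remain. The constants in the upper and lower exponents are far apart. The learner of section 7 does not return an $m$-dimensional OOM. It also uses $T^{O(m)}$ data, and we do not know whether its running time can be achieved with $f(m)T^C$ data.

## A Proof of proposition 2

Put $\mu=(1-p)^g/4$. Let $(z_t^j,\xi_t^j)$ be the state of clock $j$, and define

$$f_j(t)=\mu(1-z_t^j),\qquad Z_t=\prod_j(1+x_jf_j(t)).$$

Then $Z_0=1$ and $Z_g=Z(x,u)$. By (1),

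$$Z_{t+1}=Z_t\prod_j(1+\eta a_{t+1}b_j(t)),$$

where

$$b_j(t)=\operatorname{Re}\big(e^{i\varphi_jt}\alpha_j(t)\big),\qquad\alpha_j(t)=\frac{x_j\mu e^{-i\varphi_jt}\xi_t^j}{1+x_jf_j(t)}.$$

By (3), the numerator of $\alpha_j$ has modulus at most $1/4$ and the denominator is at least $1/2$. By (1) and (3), each changes by at most $\eta/4$ in one step. Hence, along every word,

$$|\alpha_j(t)|\le\tfrac12,\qquad|\alpha_j(t+1)-\alpha_j(t)|\le\eta.\tag{8}$$

Generate the signs in order, choosing $a_{t+1}=a$ with probability

$$\frac1{2N_t}\prod_j(1+\eta ab_j(t)),\qquad N_t=\frac12\sum_{a=\pm1}\prod_j(1+\eta ab_j(t)).$$

The word $u$ is generated with probability $2^{-g}Z(x,u)/\prod_{t<g}N_t$. Accept it with probability $\prod_{t<g}N_t/\omega(g)$. It remains to show that this number is at most $1$.

The odd powers of $\eta$ cancel in $N_t$. Since $\eta q\le1$,

$$\log N_t\le\eta^2\sum_{j<j'}b_j(t)b_{j'}(t)+(\eta q)^4.$$

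Divide the times $0,\dots,g-1$ into periods of length $4q$ and a remainder. Fix $j\ne j'$. If $\alpha_j$ and $\alpha_{j'}$ are frozen at the start of a period, then $b_jb_{j'}$ sums to zero over that period, because $j\pm j'\not\equiv0\pmod{4q}$. By (8), freezing changes each product by at most $4q\eta$. The remainder contributes at most $q$. Therefore

$$\sum_{t<g}\log N_t\le\eta^2\frac{q^2}2(4q\eta g+q)+g(\eta q)^4\le\frac{pg}8+1+\frac{pg}8=\log\omega(g).\qquad∎$$

## B Proof of proposition 3

*Part 1.* The process is the stationary concatenation of independent, identically distributed cycles of finite mean length. It is therefore ergodic.

To compute $P_s[uv]$, place $u$ so that it ends at time $0$. Given the timing, the probability is an expectation under $U$ of the indicators of $u$ and $v$, multiplied by the factors (5) of the cycles meeting $[1-|u|,|v|+1]$.

Only the cycle containing time $1$ can involve signs on both sides of the cut between times $0$ and $1$. By proposition 1(*3*), its factor is a sum of five products of a term depending on the past and a term depending on the future. Given $\sigma_1$, the past and future timings are independent. Summing over the $k$ values of $\sigma_1$ expresses $P_s[uv]$ as a sum of $5k$ products of a function of $u$ and a function of $v$.

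*Part 2.* Put $B=1/p$, which is an integer multiple of $4q$. Divide time into *blocks*, each consisting of $4k$ intervals of length $B$. The first $k$ intervals form the lead-in. Call the others, in order, $I_1,I_1',I_1'',\dots,I_k,I_k',I_k''$. With each block associate the statistic

$$h=\prod_{l=1}^k\Big(\frac1B\sum_{t\in I_l,\ t'\in I_l'}a_ta_{t'}\cos(\varphi_{s_l}(t'-t))\Big).$$

The squared cosine has average $1/2$ on $I_l\times I_l'$. Hence $E_Uh=0$ and $E_Uh^2=2^{-k}$.

*Conditional means.* Fix the timing and expand the product of the factors (5). By proposition 1(*2*), a monomial of degree $2k$ can arise only from a single cycle, with exactly two signs in each of its segments. Consider a monomial of $h$, with times $t_1<t_1'<\dots<t_k<t_k'$. Its conditional expectation is

$$\beta(p/4)^k(1-p)^{G}\prod_l\cos(\varphi_{s_l}(t_l'-t_l))$$

if some cycle, of length $G$, has $t_l$ and $t_l'$ in its $l$-th segment for every $l$. Otherwise it is zero. In both cases the monomial makes a nonnegative contribution to the conditional mean of $h$.

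Call a block *good* if it contains a cycle whose $l$-th segment contains $I_l\cup I_l'$ for every $l$. Since $(1-p)^B\ge1/4$, the conditional mean of $h$ in a good block is at least

$$\beta(p/4)^k\,4^{-4k}\,(B/2)^k=\beta2^{-11k}.$$

Suppose that a block begins in stage $\sigma$. It is good if exactly one advance occurs in each of the first $k-\sigma+1$ lead-in intervals, exactly one in each $I_l''$, and none elsewhere. These are independent requirements on $4k$ intervals, and each has probability at least $1/4$. Thus a block is good with probability at least $2^{-8k}$, whatever the earlier timing.

Let $H=h_1+\dots+h_N$ be the sum over $N\ge400\cdot2^{8k}$ consecutive blocks. The number of good blocks dominates a binomial variable with parameters $N$ and $2^{-8k}$. By Chebyshev's inequality, with probability at least $0.99$,

$$E[H\mid\text{timing}]\ge\beta2^{-19k-1}N.\tag{9}$$

*Conditional variances.* Let $Y_i$ be the number of cycles meeting block $i$. Then $E[h_i^2\mid\text{timing}]\le2^{Y_i}$. The variable $Y_i-1$ is dominated by a binomial variable with mean $4k$, so $E4^{Y_i}\le4e^{12k}$.

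Given the timing, $h_i$ and $h_j$ are independent unless one cycle meets both blocks. This requires fewer than $k$ advances in the blocks between them, which has probability at most $2^ke^{-2k(|i-j|-1)}$. The Cauchy–Schwarz inequality gives

$$E\big|\operatorname{Cov}(h_i,h_j\mid\text{timing})\big|\le C^ke^{-k|i-j|}.$$

Hence $E\operatorname{Var}(H\mid\text{timing})\le C^kN$.

Under $U$, the sum $H$ has mean $0$ and variance at most $N$. Consider the event that $H$ exceeds half the right side of (9). For $N=\lceil C^k\beta^{-2}\rceil$ with $C$ large enough, Chebyshev's inequality gives this event probability at most $0.02$ under $U$ and at least $0.97$ under $P_s$. It depends on $4kBN\le C_0^k\beta^{-2}q^6$ symbols. ∎

## C Proof of proposition 5

Take $\beta=1$. We first show that every $\psi:\{-1,1\}^T\to[-1,1]$ satisfies

$$\sum_s(E_{P_s}\psi-E_U\psi)^2\le\exp(C(k+pT)).\tag{10}$$

Fix the timing, whose distribution does not depend on $s$. Suppose that $Y$ cycles meet $[1,T]$, with segment lengths $g_1,\dots,g_{kY}$. Regard $\psi$ as a function of the words $u_i$ in these segments. Attach an array to each cycle, and thus a row $x_i$ to each segment. Define

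$$\Psi(x)=E_U\Big[\psi\prod_iZ(x_i,u_i)\Big].$$

The output probabilities in proposition 2 sum to at most $1$, so $|\Psi|\le\prod_i\omega(g_i)$. By (4), we have $E_x\Psi=E_U\psi$ and

$$E_{P_s}[\psi\mid\text{timing}]=E_x\Big[\Psi(x)\prod_{\text{cycles}}\big(1+\chi_s(x^{\text{cycle}})\big)\Big].$$

The difference of these two expectations is a sum of $2^Y-1$ Fourier coefficients of $\Psi$. Different keys involve different coefficients. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_s\big(E_{P_s}[\psi\mid\text{timing}]-E_U\psi\big)^2\le2^Y\prod_i\omega(g_i)^2.$$

Let $Y'$ be the number of advances inside $[1,T]$. It is binomial with mean at most $pT$, and $kY\le Y'+2k$. Moreover, $\sum_ig_i$ is at most $T$ plus a sum of $2k$ geometric variables, independent of each other and of $Y'$. By (6), the expectation of the last bound is at most

$$E(2e^2)^{Y'+2k}\cdot e^{pT/2}\,3^{2k}\le\exp(C(k+pT)).$$

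Jensen's inequality now yields (10).

Put $k=\lfloor m/5\rfloor$ and $q=\lfloor(T/C_0^k)^{1/6}\rfloor$, with $T$ so large that $q\ge2$. Then $pT\le C_0^k$, so the right side of (10) is bounded by a number $M$ depending only on $m$.

Run the learner, answering each query with $E_U\psi$. With probability at least $9/10$, its output is within $1/10$ of $U$. By proposition 3, such an output is wrong for every $P_s$.

For a given key $s$, consider the oracle which answers $E_U\psi$ whenever this is within $\nu$ of $E_{P_s}\psi$, and answers $E_{P_s}\psi$ otherwise. The learner succeeds against this oracle with probability at least $9/10$. Hence, with probability at least $8/10$, the first run contains a query with $|E_{P_s}\psi-E_U\psi|>\nu$.

By (10), each query has this property for at most $M/\nu^2$ keys. Summing over the keys gives $RM/\nu^2\ge0.8\,q^k$, which is the claim. ∎

## D Proof of proposition 6

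We first construct a test which distinguishes $D_s$ from uniform arrays. Feed the learner with the paths of proposition 4. Estimate

$$d_T(Q,U)=E_U\max(0,1-2^TQ[u])$$

from a constant number of random words, and compare the result with $1/2$. If the learner succeeds, this distance is at most $1/10$ for uniform arrays and at least $8/10$ for $D_s$.

Stop any run that exceeds a large constant multiple of the expected time bound, and take a majority over a constant number of runs. The resulting test takes time $C^kq^CS$ on every input. It errs with probability at most $1/10$ on uniform arrays and on each $D_s$.

*Part 1.* Choose a random map $\kappa:\{1,\dots,q\}\to\{1,\dots,k-1\}$. With probability at least $e^{-k}$ it is bijective on $J$.

Turn an example $(x,y)$ into an array by placing $x_j$ at position $(\kappa(j),j)$ and $y$ at position $(k,1)$. Fill the other positions with fresh fair signs. The example has density $1+\beta y\prod_{j\in J}x_j$. So if $\kappa$ is bijective on $J$, the array has distribution $D_s$ for some $s$.

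Now replace $x_j$ by a fresh sign in every example. The arrays become uniform if $j\in J$, and keep their distribution otherwise. Running the test $O(\log q)$ times for each $j$ therefore finds $J$ with probability at least $9/10$.

Repeat this for $O(e^k)$ maps $\kappa$, and check each candidate set on $O(k\beta^{-2})$ fresh examples. The correlation of its parity with $y$ is $\beta$ if it equals $J$, and zero otherwise.

*Part 2.* The argument is a binary analogue of the reductions of Micciancio (2018) and of Gupte, Vafa, and Vaikuntanathan (2022). Define a source $\mathcal H$ of arrays as follows. Draw independent uniform secrets $c_{l,j}\in\mathbb F_2^d$ once. For each array, draw a uniform $b$ and put

$$x_{l,j}=e_{l,j}(-1)^{\langle b,c_{l,j}\rangle}.$$

The signs $e_{l,j}$ are independent, with mean $1/4$ in the rows $l<k$ and mean $8^{1-k}$ in row $k$. Let $\mathcal H'$ be the same source, except that a uniform key $s$ is drawn first and the secrets are conditioned on $\sum_lc_{l,s_l}=0$.

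(i) The sources $\mathcal H$ and $\mathcal H'$ are within $1/8$ in total variation, for any number of arrays. Indeed, under $\mathcal H$ the sums $\sum_lc_{l,s_l}$ for different keys are uniform and pairwise independent. The density of the secrets of $\mathcal H'$ with respect to those of $\mathcal H$ therefore has variance at most $2^d/q^k\le1/16$.

(ii) One can generate $\mathcal H$ from $kq$ streams of ordinary noisy parity labels, with independent secrets and common vectors $b$. Multiply the labels by independent signs of mean $1/2$ in the rows $l<k$, and of mean $2\cdot8^{1-k}$ in row $k$. If all labels are replaced by fair signs, the arrays become uniform.

(iii) One can generate $\mathcal H'$ from $kq-1$ such streams. Choose $s$, and treat the positions outside the key as in (ii). For $l<k$, let $y_l$ be the label at position $(l,s_l)$, with noise $e_l$ of mean $1/2$. Put $y_k=\prod_{l<k}y_l$. This is a label for the secret $\sum_{l<k}c_{l,s_l}$, with noise $e_k=\prod_{l<k}e_l$. Enter $y_l\zeta_l$ at position $(l,s_l)$, where $\zeta\in\{-1,1\}^k$ is drawn afresh with density

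$$\prod_{l<k}(1+\zeta_l/2)+4^{1-k}\zeta_k\prod_{l<k}(1+\zeta_l/8).$$

This density is nonnegative, because $2^{1-k}\ge(9/32)^{k-1}$. For $I\subseteq\{1,\dots,k-1\}$,

$$E\prod_{l\in I}e_l\zeta_l=4^{-|I|},$$

$$E\prod_{l\in I\cup\{k\}}e_l\zeta_l=2^{|I|+1-k}\,4^{1-k}\,8^{-|I|}=8^{1-k}4^{-|I|}.$$

So the combined noises are independent and have the required means.

If all input labels are replaced by fair signs, then $(y_1,\dots,y_k)$ is uniform subject to having product $1$. The only nonconstant parity of the array with nonzero mean is then $\chi_s$, and its mean is $E\prod_l\zeta_l=32^{1-k}$. The arrays therefore have distribution $D_s$.

The test separates uniform arrays from $D_s$ with advantage at least $8/10$. By (i), at most $1/8$ of this is lost between $\mathcal H$ and $\mathcal H'$. Replacing the streams in (ii) and (iii) one at a time divides the rest among at most $2kq$ steps. Each step can be simulated from a single stream of examples, by choosing the other secrets oneself. A random step, with the appropriate sign, gives advantage at least $1/(4kq)$. ∎

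## E Proof of proposition 7

By John's theorem, each norm is within a factor $\sqrt m$ of a Euclidean norm. Diagonalize the two Euclidean norms simultaneously. This gives coordinates and weights $0<\rho_1\le\dots\le\rho_m$ such that

$$\frac1m\sum_i|x_i|\le|x|\le\sum_i|x_i|,\qquad\frac1m\sum_i\rho_i|x_i|\le\|x\|_*\le\sum_i\rho_i|x_i|.$$

For a family $X=(X_a)$ of matrices, let $X^t$ be the family of its products indexed by words of length $t$, and put

$$[X]_\rho=\max_j\sum_{a,i}|X_a(i,j)|\,\rho_i/\rho_j.$$

Write $[X]_1$ when all weights are $1$. These norms are submultiplicative, and they do not increase when entries are set to zero. The assumptions give $[\tau^t]_\rho\le m$ for all $t$, and $[\tau]_1\le mK$.

We use the following perturbation bound, valid for any weights. If $[X^t]\le M$ for $0\le t\le T$ and $[E]\le1/(MT)$, then

$$[(X+E)^t]\le\sum_j\binom tjM^{j+1}[E]^j\le3M\qquad(t\le T).\tag{11}$$

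Put $\gamma=6m^2KT$. Divide the indices into consecutive groups, cutting wherever $\rho_{i+1}/\rho_i>\gamma^2$. Write $\tau=\Delta+E+E'$. Here $\Delta$ is the block diagonal part, $E$ has the entries $(i,j)$ with $i$ in an earlier group than $j$, and $E'$ has the rest.

Since $[E]_\rho\le mK/\gamma^2\le1/(mT)$, inequality (11) gives $[(\tau-E)^t]_\rho\le3m$. The matrices of $\tau-E$ are block triangular, so the diagonal blocks of their products form $\Delta^t$. Hence $[\Delta^t]_\rho\le3m$ for $t\le T$.

Define new weights $\rho'$ by replacing the ratio $\rho_{i+1}/\rho_i$ with $\gamma$ at each cut, and keeping the other ratios. Then

$$[\Delta^t]_{\rho'}=[\Delta^t]_\rho\le3m,\qquad[E]_{\rho'}\le\frac{[\tau]_1}\gamma,\qquad[E']_{\rho'}\le\frac{[\tau]_\rho}\gamma.$$

Thus $[E+E']_{\rho'}\le2mK/\gamma=1/(3mT)$, and (11) gives $[\tau^t]_{\rho'}\le9m$. Finally, $\rho_m'/\rho_1'\le\gamma^{2m-2}$, so

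$$\sum_{|u|=t}|\tau_u|\le m^2[\tau^t]_1\le9m^3\gamma^{2m-2}\le\gamma^{2m}.\qquad∎$$

## F Proof of proposition 8

Take a minimal OOM of $P$ and put $x_u=\tau_uw_0$. Define

$$\|x\|_*=\sup_t\sum_{|v|=t}|\mathbf 1\tau_vx|,\qquad|x|_{\rm ch}=\sup_vL^{-|v|}|\mathbf 1\tau_vx|,$$

$$|x|_{\rm in}=\inf\Big\{\sum_uL^{|u|}|c(u)|:\ x=\sum_uc(u)x_u,\ c\text{ finitely supported}\Big\}.$$

By minimality, these are norms; note that $\|x_u\|_*=P[u]\le1$ and hence $\|x\|_*\le|x|_{\rm in}$. The sums defining $\|x\|_*$ are nondecreasing in $t$, which gives $\sum_a\|\tau_ax\|_*=\|x\|_*$.

In each of the other two norms, every $\tau_a$ has norm at most $L$. Proposition 7 with $K=nL$ therefore yields

$$\sum_{|u|=t}|x_u|_{\rm in}\le L^{4m},\qquad\sum_{|v|=t}|\tau_v|_{\rm ch}\le L^{4m}\qquad(t\le T).\tag{12}$$

For a coefficient vector $c$, put $y(c)=\sum_uc(u)x_u$. Then

$$(Vc)(v)=\mathbf 1\tau_vy(c),\qquad(W_ac)(v)=\mathbf 1\tau_v\tau_ay(c).$$

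Replacing a matrix by its estimate changes these values by at most $\nu\|c\|_1$.

*Feasibility.* Call a word *regular* if each of its prefixes $v$, including itself, satisfies $2|x_v|_{\rm in}\le AQ[v]$. By (12), a path drawn from $Q$ has an irregular prefix of length less than $T$ with probability at most

$$2TL^{4m}/A=2T/L\le\varepsilon/3.\tag{13}$$

Let $u=a_1\dots a_t$ be regular. For $i\ge1$, choose a representation of $x_{u_i}$ whose weighted coefficient sum is at most $AQ[u_i]$. Obtain $c_i$ by dropping the words longer than $r$. Then

$$\|c_i\|_1\le AQ[u_i],\qquad\|y(c_i)-x_{u_i}\|_*\le\nu AQ[u_i],$$

and both inequalities also hold for $i=0$. It follows that $\|Vc_i-W_{a_i}c_{i-1}\|_\infty\le2\nu AQ[u_{i-1}]$. The estimation errors add at most the same amount. So (7) is feasible.

*Accuracy.* Take any solution of (7), and put $d_i=y(c_i)-\tau_{a_i}y(c_{i-1})$. For $|v|\le r$ we have $|\mathbf 1\tau_vd_i|\le6\nu AQ[u_{i-1}]$. For longer $v$,

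$$L^{-|v|}|\mathbf 1\tau_vd_i|\le\nu\|d_i\|_*\le2\nu AQ[u_{i-1}].$$

Thus $|d_i|_{\rm ch}\le6\nu AQ[u_{i-1}]$. Since $y(c_t)-x_u=\sum_i\tau_{a_{i+1}\dots a_t}d_i$,

$$|y(c_t)-x_u|_{\rm ch}\le6\nu A\sum_{i=1}^tQ[u_{i-1}]\,|\tau_{a_{i+1}\dots a_t}|_{\rm ch}.$$

By (12), the right side sums to at most $6nT\nu AL^{4m}$ over all $u$ of length $t$.

Let $e_u(a)=(\tilde Vc_t)(a)$ be the number used in step 3. It differs from $P[ua]$ by at most $L|y(c_t)-x_u|_{\rm ch}+\nu AQ[u]$. Hence

$$\sum_{t<T}\ \sum_{\substack{|u|=t\\u\text{ regular}}}\ \sum_a|e_u(a)-P[ua]|\le7n^2T^2\nu AL^{4m+1}=\frac{7n^2T^2}{L^2}\le\frac\varepsilon5.\tag{14}$$

*Total variation.* Taking positive parts does not increase the $\ell^1$ error of $e_u$. Rescaling to total mass $P[u]$ at most doubles it. So before rounding, $P[u]$ times the total variation distance between $P[\cdot\,|\,u]$ and $Q[\cdot\,|\,u]$ is at most $\sum_a|e_u(a)-P[ua]|$. This also holds when all positive parts vanish, since the sum is then at least $P[u]$.

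Couple $P$ and $Q$ symbol by symbol, maximally for as long as they agree. They share a given prefix $u$ with probability at most $P[u]$. The first disagreement follows either an irregular prefix, which is covered by (13), or a regular one, which is covered by (14) and the rounding error. Therefore

$$d_T(P,Q)\le\varepsilon/3+\varepsilon/5+nT/L^2\le\varepsilon.$$

*Resources.* There are at most $n^{16m+10}$ word probabilities to estimate. By Hoeffding's inequality, $O(\nu^{-2}m\log n)$ independent paths give error at most $\nu$ on all of them with probability $9/10$. One evaluation of $Q$ solves $T$ linear programs, each of bit size polynomial in $T$, $n^r$ and $\log L$. The total time is $(mnT/\varepsilon)^{O(m)}$. A counting learner asks for each word probability with tolerance $\nu$. ∎
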